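# How Much Must Domains Disclose? Tight Communication Bounds for End-to-end SLA Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—An orchestrator that splits an end-to-end (e2e) Service Level Agreement (SLA) among network domains needs information that only the domains have. We determine how many bits it needs, up to logarithmic factors. There are $D$ truthful domains with arbitrary finite sets of operating points, and a fixed number $m$ of additive SLAs. The total cost and each SLA may be off by an $\varepsilon$ fraction of their ranges, and local computation is not charged. In the worst case over the domains' publicly known shares of these ranges, deterministic protocols need $\tilde\Theta(\varepsilon^{-m}+D\varepsilon^{-m/2})$ bits. Randomized protocols need $\tilde\Theta(D+\varepsilon^{-m})$ bits for $m\ge2$, and $\tilde\Theta(D+1/\varepsilon+D^{3/4}/\sqrt\varepsilon)$ bits for a single SLA. Reporting rounded trade-off curves costs $\tilde O(D\varepsilon^{-m})$. The main new tool is a sketch of a nonconvex curve that trades resolution in quantity against resolution in price. In online learning with private, changing network conditions, the same bounds give the per-round communication needed to keep the added regret and hard violation at order $\varepsilon$ per round.**

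***Index Terms*—Network slicing; service level agreement; communication complexity; Shapley–Folkman lemma; online learning**

## I. Introduction

A network slice crosses several domains, each with its own controller. The orchestrator sends each domain a local request, aiming to meet the e2e SLA at the least total cost [7], [8]. One purpose of this architecture is to let the domains keep their internal details to themselves.

The work [18], developed further in [5], gives regret and violation guarantees for this problem when the orchestrator collects feedback from every domain and models each one. It lists *transparency* as an open issue: what information should pass between the domains and the orchestrator? It also asks about several simultaneous SLAs.

We answer the quantitative form of the transparency question for any fixed number $m$ of additive SLAs. The table gives the worst-case number of bits, up to logarithmic factors, for normalized additive error $\varepsilon$ in the cost and in each SLA.

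| | One SLA | $m\ge2$ SLAs |
|---|---|---|
| Reporting rounded curves | $D/\varepsilon$ | $D\varepsilon^{-m}$ |
| **Optimal deterministic** | $1/\varepsilon+D/\sqrt\varepsilon$ | $\varepsilon^{-m}+D\varepsilon^{-m/2}$ |
| **Optimal randomized** | $D+1/\varepsilon+D^{3/4}/\sqrt\varepsilon$ | $D+\varepsilon^{-m}$ |

For example, with one SLA and $D=1/\varepsilon$, the three rows are $\varepsilon^{-2}$, $\varepsilon^{-3/2}$ and $\varepsilon^{-5/4}$. For constant $D$ they agree, so rounding is then already optimal.

### A. Challenges

*1) Accumulating errors:* Each domain must shorten its report without knowing the other domains' curves, and the resulting errors ordinarily add up. The Shapley–Folkman lemma prevents this for the error of convexification, but a convex piece can still need many points to describe.

*2) Heterogeneity:* Convex domains can be coordinated by a short search for the right price of latency. A single large nonconvex domain makes many prices plausible. The orchestrator then needs the aggregate behavior of the other domains at all of those prices.

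### B. Contributions

*1) Protocols:* Theorem 1 attains the last two rows of the table. For one SLA and domains of equal range, Theorem 2 reduces the deterministic total to $\tilde O(D+1/\varepsilon)$.

*2) Lower bounds:* Theorem 3 shows that the last two rows are optimal, even with unlimited interaction and free messages from the orchestrator.

*3) Online guarantees:* Theorem 4 carries both directions over to online learning in which samples and network conditions stay inside the domains.

## II. Background and Motivation

### A. Background

An orchestrator can ask a domain two natural questions. A *quantity* question asks for its cheapest operating point within a given latency. A *price* question asks for the point that minimizes a weighted sum of cost and latency. Price questions reveal only the convex hull of the operating points.

### B. Motivation

Suppose a transport domain has three paths, with latencies 10, 30 and 50 ms and costs 10, 6 and 0. No price makes the middle path the best. Yet it is optimal if the rest of the network leaves 30 ms for transport, and an orchestrator that uses only prices pays 10 instead of 6.

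Quantity questions find this path. However, asking them on a grid loses up to one grid step in *every* domain. Our sketch combines the two kinds: it asks for the best point at a given price within a given window. Narrow windows get coarse prices and wide windows get fine prices.

## III. Design

### A. System Model and Offline Problem

Fix $m\ge1$. Domain $i$ accepts requests $x^i\in\{1,\dots,K\}$. A request yields a cost and $m$ SLA metrics,
$$a^i(x^i)=\big(g^i(x^i),f^i_1(x^i),\dots,f^i_m(x^i)\big)\in[0,w_i]^{m+1}.$$
The map $a^i$ is arbitrary and known only to domain $i$. The *weights* $w_i\ge0$ are public and satisfy $\sum_iw_i\le1$. Given public targets $L_j$, the problem is
$$\mathrm{OPT}=\min_x\ G(x):=\sum_ig^i(x^i)\quad\text{s.t.}\quad F_j(x):=\sum_if^i_j(x^i)\le L_j\ \ (j\le m).\tag{1}$$

**Assumption 1.** *Problem (1) has a feasible point.*

An *$\varepsilon$-solution* is an $x$ with $G(x)\le\mathrm{OPT}+\varepsilon$ and $F_j(x)\le L_j+\varepsilon$ for all $j$.

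**Remark 1.** *Reliabilities bounded away from zero become additive after taking logarithms. A bottleneck throughput target can be enforced locally, by discarding the requests that miss it.*

### B. Communication Model

The orchestrator exchanges messages with the domains and then outputs $x$. Domains follow the protocol, and computation is free. The cost of a protocol is its worst-case number of bits.

Our upper bounds use private links and count both directions. Our lower bounds count only the bits sent by domains, and they allow everyone to see all messages and all random coins.

Constants may depend on $m$. The notation $\tilde O$ hides powers of $\log(DK/(\varepsilon\rho))$, where $\rho$ is the failure probability, if there is one. Define
$$C_{\rm det}=\varepsilon^{-m}+D\varepsilon^{-m/2},\qquad C_{\rm rand}=D+\varepsilon^{-m}+\mathbf 1\{m=1\}\,D^{3/4}\varepsilon^{-1/2}.$$

### C. Online Problem

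In round $t\le N$, domain $i$ privately observes a context $c_t^i$, such as its load. Its response map in that round is $a^i(c^i_t,\cdot)$. Contexts are arbitrary, provided that every round is feasible. After the orchestrator chooses $x_t$, each domain privately observes a noisy value of its own response. Regret and hard violation are
$$R_N=\sum_t\big(G_t(x_t)-\mathrm{OPT}_t\big),\qquad V_N=\sum_t\sum_j\big(F_{t,j}(x_t)-L_j\big)^+ .$$

## IV. Convex Surrogates

Let $A_i$ be the image of $a^i$, and call its elements *options*. A *selection* for a group $I$ of domains takes one option from each, and we identify it with their sum. Vector inequalities are coordinatewise. A scalar added to a vector is added to every coordinate.

We use three classical facts.

- **Shapley–Folkman** [20]. For sets $C_i\subset\mathbb R^{m+1}$, every point of $\sum_i\operatorname{conv}C_i$ is a sum of points $z_i\in\operatorname{conv}C_i$, all but at most $m+1$ of which lie in $C_i$.
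- **Kernels** ([3] and Carathéodory's theorem). Let $C$ be a finite subset of a cube of side $r$ in $\mathbb R^{m+1}$, and let $0<\alpha\le1$. Then $C$ has a subset of size $O(\alpha^{-m/2})$ whose convex hull is within $\ell_\infty$ distance $\alpha r$ of every point of $C$. We call it an *$\alpha$-kernel*.
- **Grünbaum** [11]. A halfspace that excludes the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$. For a group $I$ and $\theta\in\Delta$, put
$$h_i(\theta)=\min_{a\in A_i}\langle\theta,a\rangle,\qquad h=\sum_{i\in I}h_i.$$
Throughout, $\delta\le1/2$ is a power of two.

**Lemma 1** (Estimating the hull)**.** *The orchestrator can obtain $\hat h$ with $\sup_\Delta|\hat h-h|\le\delta$ deterministically from $\tilde O(D\delta^{-m/2})$ options. With probability $1-\rho$, it can do so from $\tilde O(D+D^{3/4}\delta^{-1/2})$ options if $m=1$, and from $\tilde O(D+\delta^{-m})$ options if $m\ge2$.*

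*Proof of Lemma 1.* For the first claim, each domain sends a $\delta$-kernel. The error is at most $\sum_i\delta w_i\le\delta$.

For the second, let $h_i^l$ be the minimum over a $4^{-l}$-kernel, which has $O(2^{lm})$ points. Then $0\le h_i^l-h_i\le w_i4^{-l}$. Let $\Lambda$ be the least integer with $4^{-\Lambda}\le\delta/2$.

Every domain sends its kernel of level $0$. Independently for each $1\le l\le\Lambda$, it sends its kernels of levels $l$ and $l-1$ with probability
$$\pi_{il}=\min\{1,\ \kappa w_i16^{-l}\delta^{-2}\},\qquad\kappa=C\Lambda\log\frac{2}{\delta\rho},$$
where $C$ is a large constant. The orchestrator adds $(h_i^l-h_i^{l-1})/\pi_{il}$ to $\sum_ih_i^0$ for every pair it receives. This is an unbiased estimate of $\sum_ih_i^\Lambda$.

Each term with $\pi_{il}<1$ has magnitude at most $4^{l+1}\delta^2/\kappa\le32\delta/\kappa$. The total variance is at most $16\Lambda\delta^2/\kappa$. By Bernstein's inequality, with probability $1-\rho/2$ the error is at most $\delta/4$ on an $\ell_1$-net of $\Delta$ with radius $\delta/4$ and size $O(\delta^{-m})$. Define $\hat h$ by the nearest net point. Since $h$ is 1-Lipschitz, the total error is at most $\delta$.

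By Chernoff's bound, with probability $1-\rho/2$ every level $l$ has $O(\kappa\min\{D,16^{-l}\delta^{-2}\})$ senders. If $m=1$, bound the minimum by $D^{3/4}2^{-l}\delta^{-1/2}$ and multiply by the kernel size $O(2^l)$. If $m\ge2$, bound it by $D^{1/2}4^{-l}\delta^{-1}$. The level then costs $\tilde O(D^{1/2}\delta^{-m/2})\le\tilde O(D+\delta^{-m})$ options. □

In a *price query* $\theta$, each domain returns the lexicographically least minimizer of $\langle\theta,\cdot\rangle$. This is a Pareto-minimal vertex of $\operatorname{conv}A_i$.

**Lemma 2** (Price search)**.** *Let $u\in[-1,2]^{m+1}$, and suppose some point of $\sum_{i\in I}\operatorname{conv}A_i$ is at most $u+\delta$. Then $O(\log(1/\delta))$ price queries, each specified by $O(\log(1/\delta))$ bits, return selections with a convex combination that is at most $u+3\delta$.*

*Proof of Lemma 2.* Let $\Theta$ be the set of $\theta\in\Delta$ with $\langle\theta,v-u\rangle\ge2\delta$ for every selection $v$ returned so far. While $\Theta$ has relative volume at least $(\delta/4)^m$, query a point $\theta'\in\Delta$ within $\ell_1$ distance $\delta/4$ of its centroid $\theta$.

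The reply satisfies $\langle\theta',v-u\rangle\le\delta$ and $\|v-u\|_\infty\le2$. Hence $\langle\theta,v-u\rangle<2\delta$, and the centroid is cut off. By Grünbaum's inequality, the loop ends after $O(\log(1/\delta))$ steps.

Suppose some $\theta$ then had $\langle\theta,v-u\rangle>3\delta$ for all replies. The set $\Theta$ would contain $(1-\delta/4)\theta+(\delta/4)\Delta$, contradicting its volume. The minimax theorem now gives the convex combination. □

## V. Algorithm Design and Theoretical Analysis

### A. Algorithm Overview

The protocol divides the domains into a few groups and summarizes what each group can achieve. A set $Q\subset\mathbb R^{m+1}$ known to the orchestrator is a *$\tau$-summary* of a group $I$ if:

- **(S1)** for every selection $a$, some $u\in Q$ satisfies $u\le a+\tau$;
- **(S2)** given $u\in Q$, the orchestrator can find a selection at most $u+\tau$ with $\tilde O(|I|)$ further bits.

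---

**Algorithm 1** SLA Decomposition from Summaries

**Input:** weights $w_i$, targets $L$, accuracy $\varepsilon$

**Define:** a sufficiently small power of two $\delta=\Theta(\varepsilon/\log(2/\varepsilon))$, and $\tau=(m+32)\delta$

1. Domain $i$ rounds its options down to multiples of $\delta w_i$. An option now takes $O(\log(1/\delta))$ bits.
2. The domains with $w_i\le\delta$ form one group. If $m\ge2$, the others form a second group. If $m=1$, the others are grouped by $w_i\in(w/2,w]$, for $w=2\delta,4\delta,\dots,1$. Let $n_0$ be the number of groups.
3. Obtain a $\tau$-summary of each group, by Lemmas 3 and 8.
4. Choose one point from each summary. Minimize their total cost to within $\delta$, subject to their total metrics being at most $L+n_0\tau$.
5. Apply (S2) to each chosen point. Tell each domain its selected option, and receive a request that produces it.

---

Below, $A_i$ denotes the rounded options.

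### B. Small Domains and Multiple SLAs

**Lemma 3.** *(a) Given $\hat h$ from Lemma 1, a group with all $w_i\le\delta$ has an $(m+4)\delta$-summary.*

*(b) A group with all $w_i>\delta$ has an $(m+2)\delta$-summary for which domain $i$ sends $O(w_i^{m/2}\delta^{-m})$ options.*

*Proof of Lemma 3.* (a) Let $Q$ consist of the $u\in[-1,2]^{m+1}$ with $\langle\theta,u\rangle\ge\hat h(\theta)$ for all $\theta$. It contains $a+\delta$ for every selection $a$. If $u\in Q$, then $\langle\theta,u+\delta\rangle\ge h(\theta)$ for all $\theta$, so the minimax theorem gives the hypothesis of Lemma 2. Apply that lemma, and then apply Shapley–Folkman to the returned options. Each of the at most $m+1$ fractional domains can be rounded with error $\delta$.

(b) Keep only Pareto-minimal options, and partition space into half-open grid cubes of side $\delta$. Each diagonal of cubes has at most one occupied cube, so $O((w_i/\delta)^m)$ cubes are occupied. Domain $i$ sends a $w_i$-kernel of each. Let $Q$ be the set of selections of sent options.

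Given a selection of Pareto-minimal options, move each option into the convex hull of its cube's kernel. The total error is at most $\delta$. Apply Shapley–Folkman to these kernels, and round at most $m+1$ domains within their cubes. □

For $m\ge2$ we have $\sum_iw_i^{m/2}\le1$, so part (b) costs $O(\delta^{-m})$ options in total. For $m=1$ it can cost $\sqrt D/\delta$, and a different construction is needed.

### C. A Single SLA

Fix a group with $w_i\le w=2^J\delta$, where $J\ge1$. Give each point $(g,f)$ a *position* $p$, a *height* $q$, and a *score* at price $\lambda$:
$$p=(g-f)/2,\qquad q=(g+f)/2,\qquad s_\lambda=q-\lambda p.$$
We write $[p,q]$ for the point with these coordinates. Inequalities between points still refer to $(g,f)$. The prices $\lambda\in[-1,1]$ correspond to the elements of $\Delta$.

Let $H_i$ be the set of Pareto-minimal vertices of $\operatorname{conv}A_i$. In the $(p,q)$ plane they form a convex polygonal line with slopes in $(-1,1)$. For each $r=2^j\delta\le w$, partition $[-w/2,w/2]$ into *windows* of length $r$. The *sketch* $S_i\subset A_i$ has two parts.

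1. For each $0\le j<J$, take the grid on $[-1,1]$ with spacing $\eta_j=1/(J2^j)$. For each grid price and each nonempty window of length $2^j\delta$, include an option of least score in that window.
2. Include a set $T_i\subset H_i$. It contains a vertex of least score for each price in the grid with spacing $\eta=\delta/w$. It also contains the first and last vertex of $H_i$ in each window of length $\delta$.

Thus $|S_i|=O(J^2w/\delta)$, whatever the size of the group. The set $T_i$ contains both ends of $H_i$ and has the following property.

**(P)** Between consecutive points of $T_i$, the slopes of $H_i$ lie in an interval of length $\eta$. If a vertex of $H_i$ lies strictly between them, their positions differ by at most $\delta$.

An *$r$-mixture* is a point on a segment between two selections whose positions differ by at most $r$. We use three elementary observations.

- **(O1)** For any $\lambda$, an $r$-mixture $y$ has an end $v$ with $s_\lambda(v)\le s_\lambda(y)$ and $|p(v)-p(y)|\le r$. Taking $\lambda=0$ gives an end $v\le y+r$.
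- **(O2)** If $p(y)=p(z)$ and $s_\lambda(y)\le s_\lambda(z)+c$, then $y\le z+c$.
- **(O3)** A Pareto-minimal point of a sum of convex polygons minimizes $s_\lambda$ for some $\lambda\in(-1,1)$. It is a sum of minimizers from the polygons. Since the minimizing faces are parallel, all but one of these can be taken to be vertices. We call the remaining domain *exceptional*.

A *$(\lambda,\eta',r)$-bracket* for a point $z_i$ is a pair of options $b_i^\pm$ such that
$$p(b_i^-)\le p(z_i)\le p(b_i^+)\le p(b_i^-)+r,\qquad s_\lambda(b_i^\pm)\le s_\lambda(z_i)+\eta'|p(b_i^\pm)-p(z_i)|.$$
Its *depth* is $\nu_i=\min_\pm|p(b_i^\pm)-p(z_i)|\le r/2$.

The next lemma drives the analysis. Brackets of small total depth are cheap to round, and brackets of large total depth can correct a shift made elsewhere.

**Lemma 4** (Absorption)**.** *Let the points $z_i$, $i\in E$, have $(\lambda,\eta',r)$-brackets of total depth $M$, and let $z_E$ be their sum. For every $|t|\le M$, there is an $r$-mixture $y$ of bracket ends with*
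$$p(y)=p(z_E)+t,\qquad s_\lambda(y)\le s_\lambda(z_E)+3\eta'M.$$

*Proof of Lemma 4.* Put each domain at the nearer end of its bracket. This shifts the position by at most $M$. Then move domains across their brackets, continuously and one at a time, toward the required position. That position is reached, because the brackets extend a total of at least $M$ on each side of $z_E$. The total distance moved is at most $2M$.

A domain that has moved a distance $\ell$ has excess score at most $\eta'(\nu_i+\ell)$. This holds at both ends of its bracket, and so it holds between them by linearity. Summing gives the claim. □

**Lemma 5** (No accumulation)**.** *For every selection $a$, some selection from the sets $S_i\cup H_i$ is at most $a+9\delta$.*

*Proof of Lemma 5.* We prove the following by downward induction on $j$: for every subgroup and each of its selections $a$, some $2^j\delta$-mixture from the sets $S_i\cup H_i$ is at most $a+8(J-j)\delta/J$. The case $j=0$ and (O1) give the lemma.

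For $j=J$, take a Pareto-minimal point of $\sum_i\operatorname{conv}A_i$ below $a$. By (O3), it is a $w$-mixture from the sets $H_i$.

Let $j<J$ and $r=2^j\delta$. Let $C_i$ be the options in the length-$r$ window that contains $a_i$. Take a Pareto-minimal $z\le a$ in $\sum_i\operatorname{conv}C_i$, with $\lambda$ and $z_i$ as in (O3). Choose grid prices $\lambda^-<\lambda<\lambda^+$ within $\eta_j$ of $\lambda$, and let $b_i^\pm\in S_i$ be the minimizers in $C_i$ at these prices. Optimality at $\lambda$ and at $\lambda^\pm$ gives
$$0\le s_\lambda(b_i^\pm)-s_\lambda(z_i)\le(\lambda^\pm-\lambda)\big(p(b_i^\pm)-p(z_i)\big).$$
So these are $(\lambda,\eta_j,r)$-brackets. Note that $\eta_jr=\delta/J$.

If their total depth is below $2r$, apply Lemma 4 to all of them with $t=0$. By (O2), the error is at most $6\delta/J$, and we are done.

Otherwise, choose a set $E$ that contains the exceptional domain and has total depth in $[2r,5r/2]$. The other $z_i$ are options, so their sum $z'$ is a selection. By induction, their domains have a $2r$-mixture
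$$y'\le z'+8(J-j-1)\delta/J.$$
By (O1), $y'$ has an end $v$ of no larger score such that $t=p(y')-p(v)$ satisfies $|t|\le2r$. Apply Lemma 4 to $E$ with this $t$, obtaining $y$. Then $v+y$ is an $r$-mixture with the same position as $y'+z_E$. Its score exceeds that of $y'+z_E$ by at most $7.5\delta/J$. Observation (O2) completes the induction. □

It remains to handle the vertices of $H_i$ that were not sent. For sets $T_i\subset B_i\subset H_i$, let $\phi_B(p)$ be the least height of $\sum_i\operatorname{conv}B_i$ at position $p$. These functions are convex and 1-Lipschitz on a common interval $P$. Moreover,
$$\phi_H(p)=\max_{|\lambda|\le1}\big(h(\lambda)+\lambda p\big).\tag{2}$$
The next two lemmas give a dichotomy. Where $\phi_T$ is far above $\phi_H$, the group can nearly attain its convex hull. Where it is close, the sketches alone suffice.

**Lemma 6.** *If $\phi_T(p)-\phi_B(p)>6\delta$, some selection from the sets $B_i$ is at most $[p,\phi_B(p)]+5\delta$.*

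*Proof of Lemma 6.* Write $[p,\phi_B(p)]=\sum_iz_i$ as in (O3). If $z_i\in T_i$, bracket it by itself. Otherwise use its two neighbors in $T_i$. Since $z_i$ is an interior minimizer, $\lambda$ lies in the slope interval given by (P). The neighbors therefore form a $(\lambda,\eta,w)$-bracket. By (P), its width is at most $\delta$ unless $i$ is exceptional.

Let $M$ be the total depth. Lemma 4 with $t=0$ gives $\phi_T(p)-\phi_B(p)\le3\eta M$, so $M>2w$. Hence some set $E$ of non-exceptional domains has total depth in $[w,w+\delta/2]$.

Move the exceptional domain to a vertex of no larger score. This shifts the position by at most $w$. Undo the shift by applying Lemma 4 to $E$, at a score cost of at most $4\delta$. The result is a $\delta$-mixture, so (O2) and (O1) finish the proof. □

**Lemma 7.** *Let $x$ be a selection from the sets $S_i\cup H_i$, with $p=p(x)\in P$. Some selection from the sets $S_i$ is at most $[p,\max\{q(x),\phi_T(p)\}]+13\delta$.*

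*Proof of Lemma 7.* Let $U=\{i:x_i\notin S_i\}$. By (P), each such $x_i$ lies on an arc of the polygonal line $H_i$ that joins consecutive points of $T_i$ and has width at most $\delta$. Slide these points along their arcs to minimize their total height at fixed total position. There is then a common price $\lambda$ at which each minimizes the score on its arc.

Remove from $U$ the points that reached an end. For the others, the ends of the arc form a $(\lambda,\eta,\delta)$-bracket, by (P). Keep the name $x$ for the new sum. Its height has not increased.

Write $[p,\phi_T(p)]=\sum_iz_i$, with $z_i\in T_i$ except for one $z_i\in\operatorname{conv}T_i$. Put $d_i=p(x_i)-p(z_i)$ and $c_i=q(x_i)-q(z_i)$, so that $\sum_id_i=0$. Move each domain along the segment from $z_i$ to $x_i$, in the following order.

1. Move the domains with $d_i=0$ and $c_i\le0$, one at a time.
2. List the domains with $d_i>0$ and those with $d_i<0$ separately, each by increasing $c_i/|d_i|$. Work through the two lists simultaneously, each at unit speed in position.
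3. Move the remaining domains, one at a time.

The total position stays equal to $p$, and at most two domains move at once. The total height is nonincreasing in the first phase, convex in time in the second, and nondecreasing in the third. So it never exceeds $\max\{q(x),\phi_T(p)\}$.

If $U$ has total depth below $3w$, apply Lemma 4 to $U$ with $t=0$, leaving the other domains at $x_i$. This costs at most $9\delta$ in score.

Otherwise, stop the motion as soon as the members of $U$ that have arrived have total depth at least $3w$. Put each moving domain at whichever of $z_i,x_i$ has the smaller score. If the exceptional $z_i$ is in use, replace it by a point of $T_i$ of no larger score. At most three domains have been adjusted. The position has therefore shifted by at most $3w$, and the score has not increased.

Every domain is now at a point of $S_i$, apart from members of $U$ that are at $x_i$. Their total depth lies between $3w$ and $3w+2\delta\le4w$. Lemma 4 undoes the shift at a score cost of at most $12\delta$.

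In both cases we have a $\delta$-mixture from the sets $S_i$ at position $p$. Apply (O2) and (O1). □

**Lemma 8.** *The sketches and the estimate $\hat h$ give a $32\delta$-summary of the group.*

*Proof of Lemma 8.* Define $\hat\phi$ by (2), with $\hat h$ in place of $h$ and a supremum in place of the maximum. Then $|\hat\phi-\phi_H|\le\delta$. Let
$$Q=\sum_iS_i\ \cup\ \big\{[p,\hat\phi(p)]:p\in P,\ \phi_T(p)-\hat\phi(p)>9\delta\big\}.$$

For (S1), take $x\le a+9\delta$ from Lemma 5, and let $p=p(x)$. There are three cases.

- If $p\notin P$, then $x$ is at least the nearer end of the graph of $\phi_H$. That end belongs to $\sum_iT_i$.
- If $p\in P$ and $\phi_T(p)-\hat\phi(p)>9\delta$, then $[p,\hat\phi(p)]\le x+\delta$, since $q(x)\ge\phi_H(p)$.
- Otherwise $\phi_T(p)\le q(x)+10\delta$. Lemma 7 gives a point of $\sum_iS_i$ that is at most $x+23\delta$.

For (S2), only the points $u=[p,\hat\phi(p)]$ need attention. Apply Lemma 2 to $u$, and let $B_i$ consist of $T_i$ and the replies of domain $i$. Since $\phi_B$ is 1-Lipschitz, $\phi_B(p)\le\hat\phi(p)+3\delta$. Hence $\phi_T(p)-\phi_B(p)>6\delta$. Lemma 6 gives a selection of disclosed options that is at most $u+8\delta$. □

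### D. Theoretical Guarantees

**Theorem 1** (Upper bounds)**.** *Fix $m\ge1$, let $0<\varepsilon\le1/2$, and suppose Assumption 1 holds. For any weights, the deterministic version of Algorithm 1 finds an $\varepsilon$-solution with $\tilde O(C_{\rm det})$ bits. The randomized version finds one with probability $1-\rho$, using $\tilde O(C_{\rm rand})$ bits.*

*Proof of Theorem 1.* Rounding down preserves feasibility and does not raise the optimum. By (S1), step 4 finds points of total cost at most $\mathrm{OPT}+n_0\tau+\delta$. Step 5 adds at most $n_0\tau$ to each coordinate, and undoing the rounding adds at most $\delta$. Since $n_0=O(\log(1/\delta))$, the total error $2n_0\tau+2\delta$ is at most $\varepsilon$.

If $m\ge2$, Lemma 3(b) uses $O(\delta^{-m})$ options. If $m=1$, the sketches use $\sum_i\tilde O(w_i/\delta)=\tilde O(1/\delta)$ options. Step 5 uses $\tilde O(D)$ bits. Adding at most $n_0$ applications of Lemma 1, each with failure probability $\rho/n_0$, gives the bounds. A randomized run that exceeds its budget is stopped and counted as a failure. □

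When there is only one group, the orchestrator needs the hull only near the target.

**Theorem 2** (Comparable domains)**.** *Let $m=1$, $0<\varepsilon\le1/2$ and $\bar w=\max_iw_i$. Under Assumption 1, a deterministic protocol finds an $\varepsilon$-solution while each domain exchanges*
$$O\big((1+\bar w/\varepsilon)\log^3(1/\varepsilon)+\log K\big)$$
*bits, regardless of $D$. If $\bar w=O(1/D)$, the total is $\tilde O(D+1/\varepsilon)$.*

*Proof of Theorem 2.* Take a power of two $\delta\in(\varepsilon/46,\varepsilon/23]$ and round as in step 1. Collect the sketches for a single group, with $w=2^J\delta\ge\bar w$ and $J\ge1$ as small as possible.

After rounding, all edge slopes belong to a public list of $O(\delta^{-2})$ numbers in $(-1,1)$. At a price from this list, let $v^-$ and $v^+$ be the sums of the leftmost and rightmost minimizers. By bisection, find the first price at which $v^+$ has latency at most $L+9\delta$. Add both minimizers at this price to $T_i$ and $S_i$. Property (P) is preserved, and now $\phi_T=\phi_H$ on $[p(v^-),p(v^+)]$.

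Apply Lemma 5 to an optimal selection, obtaining $x$. If $p(x)\notin P$, a disclosed selection is at most $x$. Otherwise $p(x)\ge p(v^-)$, because latency decreases along the graph of $\phi_H$ and we chose the first admissible price.

If $p(x)\ge p(v^+)$, then $v^+$ costs no more than $x$. If not, Lemma 7 gives a disclosed selection at most $x+13\delta$. So the cheapest disclosed selection of latency at most $L+22\delta$ costs at most $\mathrm{OPT}+22\delta$. Undoing the rounding adds $\delta$. □

## VI. Lower Bounds

**Theorem 3** (Lower bounds)**.** *Fix $m\ge1$. Let $D\ge2$, let $\varepsilon$ be sufficiently small in terms of $m$, and let $K\ge\varepsilon^{-m}$. In the worst case over weights and targets, a deterministic protocol for $\varepsilon$-solutions needs $\Omega(C_{\rm det})$ bits. A randomized protocol with success probability $2/3$ needs $\Omega(C_{\rm rand}/\log(1/\varepsilon))$ bits.*

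*Proof of Theorem 3.* Let $Z=\{1/k,2/k,\dots,1\}^m$, with $k$ chosen separately in each step. Unused requests duplicate existing ones, and unused domains have weight zero. Write $v(x)=\sum_j(F_j(x)-L_j)^+$. For use in Section VII, we also check that each family of instances satisfies
$$G(x)+v(x)\ge\mathrm{OPT}\quad\text{for every }x.\tag{3}$$
We repeatedly use the standard fact that, once the coins are fixed, the inputs producing a given transcript form a product set across domains.

*Step 1: the term $D$.* Each domain has weight $1/D$ and two requests, with costs $0$ and $1/D$ in a private order. All metrics and targets are zero, so (3) holds. For $\varepsilon\le1/4$, Hoeffding's inequality shows that a fixed output is an $\varepsilon$-solution for at most an $e^{-D/8}$ fraction of the inputs. A randomized $C$-bit protocol therefore needs $2^Ce^{-D/8}\ge2/3$.

*Step 2: the term $\varepsilon^{-m}$.* Let $k=\lfloor1/(8m\varepsilon)\rfloor$ and $L_j=1/2$. Two domains of weight $1/2$ hold private sets $Z_1,Z_2\subset Z$. Their responses to requests $z,z'\in Z$ are
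$$f^1=\frac z2,\qquad g^1=\frac{m-\|z\|_1}{4m}+\frac{\mathbf 1\{z\notin Z_1\}}{4mk},$$
$$f^2=\frac{1-z'}2,\qquad g^2=\frac{\|z'\|_1}{4m}+\frac{\mathbf 1\{z'\notin Z_2\}}{4mk}.$$
An $\varepsilon$-solution has $z\le z'$. Its cost is $1/4$ if $z=z'\in Z_1\cap Z_2$, and at least $1/4+2\varepsilon$ otherwise. Two more bits thus decide whether the sets intersect. Randomized set disjointness on $k^m$ elements needs $\Omega(k^m)$ bits [13].

For (3), pairs with $z=z'$ are feasible. For $z\ne z'$, the quantity $G+v$ is at least $1/4+1/(4mk)$ plus the indicator terms. This is at least the cost of the feasible pair $(z,z)$.

*Step 3: one large domain among many small ones.* Let $n=D-1$ and $L_j=1/2$. One public domain has weight $1/2$. Each other domain $i$ has weight $1/(2n)$ and a private row $(Y_{iz})_{z\in Z}$ with entries in $[0,1]$. The responses to requests $z$ and $z_i$ in $Z$ are
$$\text{large:}\quad f=\frac z2,\quad g=\frac{m-\|z\|_2^2}{4m};$$
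$$\text{small:}\quad f=\frac{1-z_i}{2n},\quad g=\frac{\|z_i\|_2^2+(1-Y_{iz_i})/k^2}{4mn}.$$
Let $\bar z$ be the mean of the $z_i$, and let $\bar Y_z$ be the mean of column $z$. Then $F-L=(z-\bar z)/2$, and
$$\frac1n\sum_i\|z_i\|_2^2-\|z\|_2^2=\frac1n\sum_i\|z_i-z\|_2^2-4\langle z,F-L\rangle.$$
Distinct points of $Z$ are at least $1/k$ apart, so $\|z_i-z\|_2^2-Y_{iz_i}/k^2\ge-Y_{iz}/k^2$. Therefore
$$G\ \ge\ \frac14+\frac{1-\bar Y_z}{4mk^2}-\frac vm,$$
with equality and $v=0$ when every $z_i=z$. This identifies OPT and proves (3). It also shows that the large domain's request in any $\varepsilon$-solution satisfies
$$\bar Y_z\ \ge\ \max_{z'}\bar Y_{z'}-8m\varepsilon k^2.\tag{4}$$
In the next two steps, one column $z_0$ holds a public constant. The other $n_1=k^m-1$ columns hold private bits.

*Step 4: the deterministic term $D\varepsilon^{-m/2}$.* Let $k=\lfloor(64m\varepsilon)^{-1/2}\rfloor$, and fill column $z_0$ with $3/4$. By (4), the output is $z_0$ if every private column has mean at most $1/2$. There are at least $2^{(n-1)n_1}$ such inputs. The output is not $z_0$ if some column has mean above $7/8$.

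Consider a transcript with output $z_0$. In each private column, at least $n/8$ domains must have the bit $0$ throughout its product set. Otherwise their rows could be combined into an input whose column mean exceeds $7/8$. The product set thus has at most $2^{7nn_1/8}$ elements.

It follows that $C\ge n_1(n/8-1)$. This is $\Omega(D\varepsilon^{-m/2})$ for $n\ge16$. Step 2 covers smaller $n$.

*Step 5: the randomized term $D^{3/4}\varepsilon^{-1/2}$.* Let $m=1$, and put
$$k=\lfloor(8\varepsilon\sqrt n)^{-1/2}\rfloor,\qquad\zeta=\sqrt{\ln(100k)/n}.$$
If $k<2$, the term is $O(D)$. If $\zeta>1/16$, then $n=O(\log(1/\varepsilon))$ and the term is $O(1/\varepsilon)$. So assume $k\ge2$ and $\zeta\le1/16$. Fill column $z_0$ with $1/2+2\zeta$. The tolerance in (4) is less than $\zeta$.

Under $\mathbb P_0$, all private bits are independent and uniform. Under $\mathbb P_z$, those of column $z$ have mean $1/2+4\zeta$ instead. By Hoeffding's inequality and (4), the output is $z_0$ with probability at least $0.66$ under $\mathbb P_0$, and at most $0.34$ under each $\mathbb P_z$. Let $\mathrm{KL}_z$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$ between the laws of the coins and transcript. Pinsker's inequality gives $\mathrm{KL}_z\ge1/5$.

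Fix the coins. For a transcript $\omega$, let $\mu_{iz}=\mathbb E_0[2Y_{iz}-1\mid\omega]$. The rows are independent given $\omega$, so
$$\frac{\mathbb P_z(\omega)}{\mathbb P_0(\omega)}=\prod_i(1+8\zeta\mu_{iz}).$$
We have $\mathbb E_0\mu_{iz}=0$, and $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$. Hence
$$\mathrm{KL}_z\le64\zeta^2\sum_i\mathbb E_0\mu_{iz}^2.$$
A sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. Subadditivity of entropy therefore gives $\sum_{i,z}\mu_{iz}^2\le2\ln(1/\mathbb P_0(\omega))$, whose expectation is at most $2C\ln2$. Summing over the private columns,
$$(k-1)/5\le128\,\zeta^2C\ln2.$$
Thus $C=\Omega(nk/\log k)=\Omega(D^{3/4}\varepsilon^{-1/2}/\log(1/\varepsilon))$.

Taking the largest of the applicable bounds proves the theorem. □

**Remark 2.** *In Step 3, every option of a small domain is a best response to some price, and the large domain has no private information. The large domain's nonconvexity forces the others to disclose more. For $m=1$, Theorem 2 shows that this effect requires unequal weights.*

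## VII. Online Guarantees

For the upper bound we use the regularity condition of [18], with contexts added to the input.

**Assumption 2.** *Each coordinate of $a^i$ has norm at most $B^i$ in the reproducing kernel Hilbert space of a kernel bounded by 1. Its observation noise is conditionally $R^i$-sub-Gaussian. Domain $i$ knows the kernel and both constants.*

Let $\gamma_N^i$ be the maximum information gain of that kernel, and put
$$\beta^i=B^i+R^i\sqrt{2\big(\gamma^i_N+1+\ln(2D(m+1)/\rho)\big)}.$$

**Theorem 4.** *(a) Under Assumption 2, there is an algorithm using $\tilde O(C_{\rm rand})$ bits per round such that, with probability $1-\rho$,*
$$R_N,\ V_N\ \le\ O\Big(\varepsilon N+\sum_i\beta^i\sqrt{N\gamma_N^i}\Big).$$
*A deterministic algorithm achieves the same with $\tilde O(C_{\rm det})$ bits per round.*

*(b) Under the conditions of Theorem 3, there is a constant $c>0$ with the following property. For suitable weights and targets, every algorithm limited to $cC_{\rm rand}/\log(1/\varepsilon)$ bits in each round has $\mathbb E[R_N+2V_N]\ge\varepsilon N/3$ on some context sequence. The same holds for deterministic algorithms limited to $cC_{\rm det}$ bits. Both statements hold with known response maps and no noise.*

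*Proof of Theorem 4.* (a) Each domain keeps its own Gaussian-process posterior for each coordinate, with mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$. By Theorem 2 of [6], with probability $1-\rho/2$, all coordinates satisfy $|a^i-\mu_{t-1}|\le\beta^i\sigma_{t-1}$ at all inputs and times. By Lemma 4 of [6],
$$\sum_t\sigma_{t-1}(c^i_t,x^i_t)=O\Big(\sqrt{N\gamma_N^i}\Big).$$

In each round, run Algorithm 1 with failure probability $\rho/(2N)$ on the maps $\mu_{t-1}-\beta^i\sigma_{t-1}$, clipped to $[0,w_i]$. These maps lie below the true ones, so their problem is feasible and has optimum at most $\mathrm{OPT}_t$. They are also within $2\beta^i\sigma_{t-1}$ of the true maps. The round's regret and each of its violations are therefore at most
$$\varepsilon+2\sum_i\beta^i\sigma_{t-1}(c_t^i,x_t^i).$$
Sum over $t$.

(b) Take the family that gives the relevant bound in Theorem 3. Let a domain's context be its private input in that family. By (3), the loss $G-\mathrm{OPT}+2v$ is at least $\max\{v,G-\mathrm{OPT}\}$. It is thus nonnegative, and it exceeds $\varepsilon$ whenever the output is not an $\varepsilon$-solution.

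By the minimax theorem, some distribution on the family makes every deterministic protocol within the randomized budget fail with probability at least $1/3$. Draw each round's instance independently from it. Given the past and the coins, the algorithm runs such a protocol, so its expected loss is at least $\varepsilon/3$ per round.

For a deterministic algorithm, choose in each round an instance on which its current protocol fails. □

## VIII. Related Work and Discussion

### A. Previous work details

SLA decomposition has been studied offline [7], [15] and online [5], [14], [18]. These works concern the quality of the decomposition or the time needed to compute it. The optimism argument in Theorem 4(a) comes from [18] and [22]. What we add is the ability to run it with the models kept inside the domains, at optimal communication.

The closest work on communication is by Nisan and Segal [17]. For a homogeneous good, they show that approximate efficiency needs exponentially less communication than exact efficiency. In our model, the rounding approach gives $\tilde O(D\varepsilon^{-m})$, which is the best earlier bound we know of. Step 2 is a disjointness version of their two-party argument. We know of no earlier result that is tight jointly in $D$ and $\varepsilon$. Lemma 2 is the classical center-of-gravity method; see [21] for communication in convex optimization.

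Sparsification without accumulating error appears in [2] for subset sum. Mao [16] extends it to knapsack by reducing a curve to a few convex pieces, and Lemma 3(b) applies that idea in higher dimension. For communication, the number of points in those pieces also matters. The multiscale sketch and Lemmas 5–7 control this number. Recent work on knapsack and Pareto sums [4], [10] concerns running time.

The estimator in Lemma 1 uses the multilevel Monte Carlo idea [9]. Huang and Yi [12] prove a related gap between deterministic and randomized distributed summaries. Step 5 reduces from Shamir's hide-and-seek problem [19], and related interactive bounds appear in [1]. The new part of Steps 3–5 is the embedding into SLA decomposition.

### B. Future work

- Our lower bounds are worst-case over the weights. The optimal total for each given weight vector, including equal weights, remains open.
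- We treat $m$ as a constant and allow additive error in the SLAs. Exact feasibility and multiplicative cost error are separate questions.
- Theorem 4(b) uses contexts that change in every round. Slowly changing domains may allow sketches to be reused.

## IX. Conclusion

For any fixed number of additive SLAs, we determined the worst-case communication needed for approximate SLA decomposition, up to logarithmic factors, both with and without randomization. The nonconvex detail of all domains together can be conveyed in $\tilde O(\varepsilon^{-m})$ bits, which two domains already require. The rest of the cost comes from describing the aggregate convex hull and issuing the requests.
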